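\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round,semicolon,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf A Short Proof of Convergence for the\\[2mm]
Time-to-Event Keyboard Design}

\bigskip
Abstract
\end{center}
The time-to-event keyboard design of Lin and Yuan assigns doses in a phase I
trial while some toxicity outcomes are still unknown. Its main theoretical
guarantee is that the assigned dose converges almost surely to a dose whose
toxicity probability lies in the target key. We give a short proof that uses
neither posterior consistency nor a convergence theorem for another design.
One differentiation of the likelihood shows, at every sample size, that the
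strongest key lies on the same side of a key boundary as the estimated toxicity
rate, provided the estimate is at least $1/(2\sqrt{\tilde n})$ from that
boundary, where $\tilde n$ is the effective sample size. Convergence then
follows from classical facts about coin tossing. The proof allows arbitrary
follow-up weights, several acceptable doses, and doses on the boundary of the
target key. It also shows that the only way to miss the target is to eliminate
it by the overdose control rule.

\medskip\noindent
KEY WORDS: Almost sure convergence; dose finding; keyboard design; pending
outcomes.

\section{Introduction}

A dose-finding design should correct its early mistakes: given enough
patients, it should settle on an acceptable dose. When dose-limiting toxicity
(DLT) takes a long time to assess, this is not obvious, because decisions are
based on incomplete data throughout the trial. For example, with a 3-month
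window and 2 patients a month, about 6 patients are within their window at any
time.

Several designs use such data. \citet{cheung2000} weighted the likelihood of
the continual reassessment method by follow-up time. \citet{lin2018} converted
partial follow-up into an effective sample size and so extended the keyboard
design of \citet{yan2017} to the time-to-event (TITE) keyboard design. They
stated three finite-sample theorems and a convergence theorem, their
Theorem~4, which is the subject of this article.

The closest earlier arguments are the following. \citet{oron2011} proved
convergence for designs that compare the observed DLT rate with a fixed
interval. They applied a martingale strong law at the doses used infinitely
often, and then examined the possible positions of that set of doses.
\citet{liu2015} obtained the corresponding result for the Bayesian optimal
interval (BOIN) design, and \citet{pan2017} for the complete-data keyboard
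design. \citet{zhou2024} treated interval designs with pending outcomes by
first proving posterior consistency and then following the argument of Oron et
al. The main convergence statements of Oron et al.\ and of Zhou and Ji assume
that no other dose lies in the closed target interval, an assumption that Lin
and Yuan do not make. Our comparison is with these two arguments. We have not
seen the supplement that contains Lin and Yuan's proofs, or the appendix of
Pan et al.

The purpose of this article is to prove convergence without any asymptotic
analysis of the posterior. We replace that analysis by one elementary
inequality between the posterior probabilities of keys. The inequality also
covers two cases that consistency alone does not decide. If a toxicity
probability is too near 0 or 1 to be covered by a key, the posterior
probability of every key tends to zero. If it equals an endpoint of the target
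key, the posterior is shared by two keys that call for different actions.

The other ingredients are not new. Restricting attention to the doses used
infinitely often comes from \citet{oron2011}. Drawing the outcomes at each dose
in advance is a standard device in adaptive allocation \citep[cf.][]{melfi2000}.
We bound the posterior tail as in the usual proof of the Mills ratio bound for
the normal distribution.

Section~\ref{sec:method} describes the design and states the results, and
Section~\ref{sec:trial} illustrates them. Section~\ref{sec:con} offers some
remarks. All proofs are in Section~\ref{sec:supp}, where
Sections~\ref{pf:lem} and~\ref{pf:main} form the whole proof of convergence.

\section{Methodology}\label{sec:method}

Let $p_1<\cdots<p_J$ be the DLT probabilities of the $J$ doses, $\phi$ the
target rate, and $\tau<\infty$ the length of the assessment window. Patients
are treated in cohorts of bounded size. Each patient given dose $j$ has a DLT
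with probability $p_j$, independently of the past. Equivalently, we draw in
advance an independent sequence of i.i.d.\ Bernoulli$(p_j)$ variables for each
dose $j$, and give its $i$th term to the $i$th patient treated at that dose.
Nothing is assumed about when a DLT occurs within the window.

\subsection{Keyboard design}

Write $(a,b)=(\phi-\delta_1,\phi+\delta_2)$ for the target key and $h=b-a$ for
its width. The keys are the translates of $(a,b)$ by multiples of $h$ that fit
inside $(0,1)$. There is a key on each side of the target, as there must be for
the design to move in both directions. The \emph{strongest key} is the key with
the largest posterior probability at the current dose, ties being broken by any
fixed rule. The next cohort is treated one level higher if the strongest key is
left of $a$, one level lower if it is right of $b$, and otherwise at the same
level. If the level called for is unavailable, the dose is retained.

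\subsection{Likelihood with pending DLT data}

A \emph{decision at dose $j$} is the assignment of the cohort that follows a
cohort treated at dose $j$. At such a decision, let $n$ be the number of
patients treated so far at dose $j$. Of these, $\tilde y$ have had a DLT, $m$
have finished follow-up without one, and $r$ are pending. Each pending patient
has a weight $w_i\in[0,1]$, chosen in any way; this includes the three schemes
of \citet{lin2018}. The effective sample size is
\[
\tilde n=\tilde y+m+\sum_{i\ \mathrm{pending}}w_i\le n,
\]
and the estimated DLT rate is $\tilde p=\tilde y/\tilde n$ when $\tilde n>0$.
With a uniform prior, the posterior density used by the design is proportional
to
\[
f(t)=t^{\tilde y}(1-t)^{\tilde n-\tilde y},\qquad 0<t<1.
\]
We call the integral of $f$ over a key its \emph{mass}. The following lemma
locates the strongest key without computing any mass.

\begin{lem}\label{lem}
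Let $c\in\{a,b\}$ and $Z_c=(\tilde y-c\tilde n)/\sqrt n$. The strongest key is
left of $c$ if $Z_c\le-1/2$, and right of $c$ if $Z_c\ge1/2$.
\end{lem}

The role of the finite window is to limit the number of pending patients. All
we need is that, almost surely,
\begin{equation}\label{accrual}
r/\sqrt n\ \text{ is bounded over the decisions of the trial.}
\end{equation}
Under accrual at a constant rate, $r$ itself is bounded because $\tau<\infty$.
Section~\ref{pf:accrual} shows that $\tau<\infty$ also implies \eqref{accrual}
under Poisson accrual, and indeed for any i.i.d.\ positive interarrival times.
Some limit on accrual is implicit in the original statement, since no design
can find the target if every patient enrolls before any outcome is seen.

\subsection{TITE-keyboard design}

The TITE-keyboard design applies the keyboard rule to $f$. Lin and Yuan add two
safety rules. The first permits escalation only after two patients at the
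current dose have been assessed, and may suspend accrual until then. The
second, for overdose control, permanently eliminates a dose and all higher
doses once $\Pr(p_j>\phi\mid n,\tilde y)$ exceeds a cutoff $\eta$. We let
enrollment continue indefinitely unless all doses are eliminated. Call dose $j$
\emph{acceptable} if $a<p_j<b$.

\begin{thm}[Lin and Yuan's Theorem 4]\label{main}
Suppose that an acceptable dose exists and that \eqref{accrual} holds. Without
overdose control, the dose assigned by the TITE-keyboard design converges
almost surely to an acceptable dose. With overdose control, the same holds
almost surely on the event that some acceptable dose is never eliminated.
\end{thm}

The original statement does not mention elimination. The qualification cannot
be dropped: convergence is impossible once all acceptable doses are eliminated,
and Section~\ref{sec:trial} shows that this can happen.

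For completeness we also prove the three finite-sample properties, which are
Theorems 1--3 of \citet{lin2018}. They are not used for Theorem~\ref{main}.

\begin{thm}\label{finite}
\textup{(i) Approximation.} For $0<p<1$ and $0\le w\le1$,
\[
0\le(1-wp)-(1-p)^w\le(1-\beta p)-(1-p)^\beta,\qquad
\beta=\frac{\log\{-p/\log(1-p)\}}{\log(1-p)},
\]
and the error is less than $0.0255$ when $p\le0.4$.

\textup{(ii) Monotonicity.} The decision is never more aggressive than the one
obtained by counting every pending patient as having finished without DLT.

\textup{(iii) Long-memory coherence.} Suppose that $\delta_1=\delta_2$, or more
generally that $h^2\le\min\{\delta_1(1-a),\delta_2b\}$. Then the strongest key
never calls for escalation when $\tilde p>\phi$, or for de-escalation when
$\tilde p<\phi$.
\end{thm}

Part (iii) was originally stated for all $\delta_1$ and $\delta_2$.
Section~\ref{sec:trial} shows that some restriction is necessary.

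\subsection{Extension to mTPI and BOIN designs}

The proof of Theorem~\ref{main} uses the posterior only through
Lemma~\ref{lem}, and any constant would serve in place of $1/2$. It therefore
applies to the other two designs considered by Lin and Yuan. For BOIN, let $a$
and $b$ be the escalation and de-escalation boundaries. The decision is then
determined by the signs of $Z_a$ and $Z_b$, so the lemma holds by definition.
The modified toxicity probability interval (mTPI) design \citep{ji2010}
compares the averages of $f$ over $(0,a)$, $(a,b)$ and $(b,1)$. The lemma then
holds with $1/(2\sqrt\ell)$ in place of $1/2$, where $\ell$ is the least of the
three lengths; see Section~\ref{pf:mtpi}.

\section{Trial illustration}\label{sec:trial}

Take $\phi=0.3$, target key $(0.25,0.35)$, cohorts of three, and DLT
probabilities $(0.02,0.25,0.30,0.50)$. Dose 1 lies in no key and dose 2 lies on
the boundary of the target key, so both cases mentioned in the Introduction
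occur. By Theorem~\ref{main}, the design almost surely settles on dose 3 unless
that dose is eliminated.

Now let $\eta=0.95$, and let each cohort be assessed before the next arrives.
With positive probability, the first three cohorts receive doses 1, 2, 3 and
have 0, 0, 3 DLTs. Then $\Pr(p_3>0.3\mid n,\tilde y)=1-0.3^4>\eta$, and the
only acceptable dose is lost.

Finally, take $\phi=0.334$ with the very asymmetric target key $(0.235,0.335)$,
and suppose that one of three fully assessed patients has a DLT. Then
$f(t)=t(1-t)^2$. The target key has more mass than any key to its left, but the
mass of its right neighbor exceeds its own by $h^2(1-b)(1-3b)+h^4/2>0$. The
design thus de-escalates although $\tilde p=1/3<\phi$.

\section{Concluding remarks}\label{sec:con}

Lemma~\ref{lem} says that the keyboard rule agrees with a direct comparison of
$\tilde p$ with the target key, except within a distance of order $n^{-1/2}$ of
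its endpoints. Under \eqref{accrual}, pending patients move $\tilde p$ by at
most the same order, whatever their weights. Neither effect can mask the drift
of a Bernoulli sum or, when there is no drift, its largest fluctuations. This
explains why convergence needs no correct model for the time to toxicity, and
why it does not depend on the accuracy of the likelihood approximation.

\section{Supplementary Materials}\label{sec:supp}

We cite two facts about the partial sums $S_n$ of i.i.d.\ Bernoulli$(p)$
variables. The first is the strong law: $S_n/n\to p$ almost surely. The second
is that, for $0<p<1$, the sequence $(S_n-np)/\sqrt n$ is almost surely
unbounded above and below. This is a weak form of the law of the iterated
logarithm \citep{khintchine1924}, and it is needed only if some $p_j$ equals
$a$ or $b$.

\subsection{Proof of Lemma \ref{lem}}\label{pf:lem}

By the symmetry $t\mapsto1-t$, it suffices to treat $Z_c\le-1/2$. Then
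$\tilde n>0$, and $d=c-\tilde p$ satisfies
$\tilde nd\ge\sqrt n/2\ge\sqrt{\tilde n}/2$. Hence $d>0$ and
$4\tilde nd\ge1/d$. Since
\[
-f'(t)=\frac{\tilde n\,(t-\tilde p)}{t(1-t)}\,f(t)
\qquad\text{and}\qquad t(1-t)\le\frac14,
\]
the function $f$ is strictly decreasing on $(c-d,1)$, and $f\le-d\,f'$ on
$(c,1)$. Integrating gives $\int_c^1f\le d\,f(c)$. So every key right of $c$
has mass at most $\min(d,h)f(c)$. The key ending at $c$ has larger mass,
because it contains an interval of length $\min(d,h)$ on which $f>f(c)$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf:main}

Fix a realization on which \eqref{accrual} holds, the two cited facts hold for
the outcome sequences of all doses, and some acceptable dose is never
eliminated.

Consider the successive decisions at a dose $j$ that is used infinitely often.
Let $x_1,x_2,\ldots$ be its outcomes and $S_n=x_1+\cdots+x_n$. For
$c\in\{a,b\}$,
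\[
\bigl|(\tilde y-c\tilde n)-(S_n-cn)\bigr|
=\Bigl|\sum_{i\ \mathrm{pending}}\{c(1-w_i)-x_i\}\Bigr|\le r,
\]
so $Z_c=(S_n-cn)/\sqrt n+O(1)$. Since $n$ and $S_n$ change by bounded amounts
between decisions, the two facts give
\begin{equation}\label{limits}
\begin{cases}
Z_c\to+\infty & \text{if } p_j>c,\\
Z_c\to-\infty & \text{if } p_j<c,\\
Z_c\text{ is unbounded above and below} & \text{if } p_j=c.
\end{cases}
\end{equation}

There are finitely many doses, so after some time no further dose is
eliminated and only doses used infinitely often are assigned. At these doses
$n-r\to\infty$, so the two-patient rule also ceases to act. By \eqref{limits}
and Lemma~\ref{lem}, from some time on the design escalates from dose $j$ only
if $p_j\le a$, and de-escalates from it only if $p_j\ge b$. A reversal of
direction would then require $p_j\le a$ and $p_{j+1}\ge b$ for some $j$, which
leaves no room for an acceptable dose. Thus the assigned dose is eventually
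monotone, and so eventually equal to some fixed $j$.

If $p_j\le a$, then dose $j+1$ is available, and $Z_a\le-1/2$ infinitely often
by \eqref{limits}. Lemma~\ref{lem} then forces an escalation, a contradiction.
Likewise, if $p_j\ge b$, then $j>1$ and $Z_b\ge1/2$ infinitely often, which
forces a de-escalation. Hence $a<p_j<b$. \qed

\medskip
If no $p_j$ equals $a$ or $b$, then $|S_n-cn|$ grows linearly, and the same
proof works with $r=o(n)$ in place of \eqref{accrual}.

\subsection{Random accrual}\label{pf:accrual}

Suppose that the interarrival times are i.i.d., positive, and independent of
the patients' responses. Patients who arrive during a suspension are not
enrolled. Let $g_i$ be the interarrival time that follows the $i$th patient
treated at dose $j$. Like the outcomes, the $g_i$ can be drawn in advance as an
i.i.d.\ sequence. If more than $k$ of the first $n$ patients at this dose are
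pending, then patients $n-k,\ldots,n$ all enrolled within a period $\tau$, so
$g_{n-k}+\cdots+g_{n-1}\le\tau$. By Markov's inequality this has probability at
most $e^\tau(\mathrm{E}\,e^{-g_1})^k$. With $k=\lfloor\sqrt n\rfloor$, these
bounds are summable over $n\ge2$. By the Borel--Cantelli lemma, almost surely
$r\le\sqrt n$ for all large $n$, which gives \eqref{accrual}. \qed

\subsection{Proof of Theorem \ref{finite}}

Part (i) is routine calculus and part (ii) is the standard monotone likelihood
ratio argument; no novelty is claimed for them.

(i) The function $e(w,p)=1-wp-(1-p)^w$ is concave in $w$ and vanishes at
$w=0,1$. It is therefore nonnegative on $[0,1]$ and largest at its stationary
point $w=\beta$. Also $\partial e/\partial p=w\{(1-p)^{w-1}-1\}\ge0$. For
$p\le0.4$ the maximum thus occurs at $p=0.4$, where $\beta=0.4787\ldots$ and
$e=0.0254\ldots$.

(ii) Counting the pending patients as finished multiplies $f(t)$ by
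$(1-t)^{n-\tilde n}$. If $n=\tilde n$, nothing changes. Otherwise the mass of
each key is multiplied by a weighted average of this strictly decreasing
function over the key. Keys further right receive strictly smaller factors, so
the strongest key cannot move right. The safety rules preserve the comparison,
because $(n,\tilde y)$ is unchanged and the number of assessed patients does
not decrease.

(iii) The target has a key on each side, so $1-a\ge2h$ and $b\ge2h$. Hence
$\delta_1=\delta_2=h/2$ satisfies the stated condition. By symmetry, it
suffices to treat $\tilde p>\phi$. For $0<s<h$,
\[
\frac{\mathrm d}{\mathrm ds}\log\frac{f(a+s)}{f(a-s)}
=2\tilde n\left\{\frac{\tilde p\,a}{a^2-s^2}
-\frac{(1-\tilde p)(1-a)}{(1-a)^2-s^2}\right\}.
\]
The first fraction exceeds 1 because $\tilde p>a$. The second is less than 1
because
\[
(1-\tilde p)(1-a)<(1-a)^2-\delta_1(1-a)\le(1-a)^2-h^2.
\]
Thus $f(a+s)>f(a-s)$, and the target key has more mass than its left neighbor.
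Since $f$ increases on $(0,a)$, it has more mass than every key to its left.
\qed

\subsection{Lemma \ref{lem} for the mTPI design}\label{pf:mtpi}

If $Z_c\le-1/(2\sqrt\ell)$, the calculation in Section~\ref{pf:lem} gives
$\int_c^1f\le\ell d\,f(c)$. So $f$ has average at most $d\,f(c)$ over each
interval right of $c$. Over the interval ending at $c$, of length $L\le1$, its
average exceeds $\min(d,L)f(c)/L\ge d\,f(c)$. The other direction is symmetric.
\qed

\end{document}
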